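# Unknown Smoothness Is Cheap, Unknown Strong Convexity Is Not: A Separation for Deterministic First-Order Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider reducing the distance to the minimizer of an $L$-smooth, $m$-strongly convex function by a factor $\varepsilon$. When both parameters are given, the exact number $N^\star$ of first-order queries that a deterministic method needs in high dimension is known. We ask how much this number grows when one parameter is withheld, and find that the two parameters behave very differently. Let $\kappa=L/m$. If only $m$ is given, a restart-free method that uses function values and gradients succeeds within $N^\star+O(\log(\kappa/\varepsilon))$ queries. If only $L$ is given, every deterministic method needs $N^\star+\Omega(\sqrt\kappa)$ queries on some instance, for every $\varepsilon\le1/2$, provided that $\kappa$ and the dimension are large enough. This holds even when $m$ is known to be one of two values in a fixed ratio. At fixed accuracy, an unknown $L$ therefore costs $O(\log\kappa)$ extra queries, whereas an unknown $m$ costs $\Theta(\sqrt\kappa)$.

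## 1 Introduction

The fastest first-order methods for smooth, strongly convex minimization are tuned with the smoothness parameter $L$ and the strong convexity parameter $m$. Given both, the triple momentum method [Van Scoy et al., 2018] has the optimal linear rate. The information-theoretic exact method, ITEM [Taylor and Drori, 2023], has exactly the optimal worst-case error at every iteration [Drori and Taylor, 2022]. In practice the parameters must be estimated, and it is widely held that $L$ is easy to estimate while $m$ is hard [Su et al., 2016; d'Aspremont et al., 2021].

Existing complexity bounds do not show this asymmetry. Restart schemes accelerate without either parameter [Nesterov, 2013; Lan et al., 2023]. Cavalcanti et al. [2025] replace restarts by an online estimate of $m$ and prove local acceleration. They also propose a symmetric estimate of $L$, and ask whether such estimators can be attached to methods with better guarantees than Nesterov's. Global acceleration without restarts has since been obtained by Kuruzov et al. [2026] and, when $L$ and the optimal value are known, by Benedetti et al. [2026]. All of these guarantees exceed the complexity of ITEM by at least a constant factor. They leave open whether that loss is necessary, and which parameter causes it.

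**Contributions** This paper answers both questions for deterministic methods, with error measured by distance to the minimizer.

1. **An unknown $L$ costs logarithmically many queries.** We give a method that receives $m$ but not $L$ and matches the exact complexity of ITEM up to an additive $O(\log(\kappa/\varepsilon))$. After a short initialization, it makes one query per iteration, stores three vectors and never restarts.

2. **An unknown $m$ costs $\Omega(\sqrt\kappa)$ queries.** For large $\kappa$ and in high dimension, no deterministic method that receives $L$ but not $m$ comes within $o(\sqrt\kappa)$ queries of ITEM. There is no restriction on memory, restarts or line searches. At fixed accuracy, the loss is a constant fraction of the entire complexity.

To our knowledge, this is the first lower bound on the cost of an unknown $m$ that grows with $\kappa$ and covers unrestricted deterministic methods. The bound of Arjevani and Shamir [2016] concerns methods whose coefficients ignore the oracle's answers. Carmon and Hinder [2024] study the price of adaptivity in stochastic convex optimization.

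The closest precedent for the first contribution is the backtracking variant of the optimized gradient method by Park and Ryu [2024], whose guarantee has error terms at changes of the estimate. Our partial steps adapt the momentum damping of Carmon et al. [2022].

The lower bound uses a resisting oracle [Nemirovski and Yudin, 1983] with two phases. The second phase is a version of the Drori–Taylor construction started from a given history, in the spirit of Grimmer et al. [2024]. The new ingredient is the first phase, which keeps two values of $m$ plausible and reacts to where the method queries.

## 2 Problem statement

We seek the minimizer $x^\star$ of a function in the following class.

**Definition 2.1.** For $0<m<L$, let $\mathcal F(L,m)$ be the set of $m$-strongly convex functions $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient. We write $\kappa=L/m$.

**Definition 2.2.** A *query* at $x$ returns $f(x)$ and $\nabla f(x)$. A *deterministic method* starts from $x_0$, chooses each query as a function of the earlier answers, and reports a point $\hat x_n$ after $n$ queries. A point $x$ is *$\varepsilon$-accurate* if $\|x-x^\star\|\le\varepsilon\|x_0-x^\star\|$.

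For $q\in(0,1)$ and $A\ge0$, define

$$\mathcal A_q(A)=\frac{(1+q)A+2q+2\sqrt{q(q+A)(1+A)}}{(1-q)^2}.$$

This map is increasing in $q$ and in $A$, and $A^+=\mathcal A_q(A)>A$ satisfies

$$(1+q)A^+-A=2\sqrt{qA^+(1+A^+)}.\tag{1}$$

Let $A_0=0$ and $A_{n+1}=\mathcal A_{1/\kappa}(A_n)$. After $n$ queries, ITEM reports a $(1+A_n)^{-1/2}$-accurate point [Taylor and Drori, 2023, Thm. 3]. If $d\ge2n+1$, no deterministic method guarantees better [Drori and Taylor, 2022, Cor. 4]. The exact complexity with both parameters known is therefore

$$N^\star(\kappa,\varepsilon)=\min\{n:\ 1+A_n\ge\varepsilon^{-2}\}.$$

> **Problem statement.** How many queries beyond $N^\star(\kappa,\varepsilon)$ are needed to report an $\varepsilon$-accurate point when the method is given only $m$? How many are needed when it is given only $L$?

## 3 An algorithm for unknown smoothness

In this section $m$ is known, so we divide $f$ by $m$ and assume $m=1$. The function $\psi=f-\frac12\|\cdot\|^2$ is convex and $(\kappa-1)$-smooth. Let $D(x,x')=\psi(x)-\psi(x')-\langle\nabla\psi(x'),x-x'\rangle$, and write $v_i=x_i-\nabla f(x_i)$ at a queried point $x_i$. By [Nesterov, 2018, Thm. 2.1.5],

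$$D(x_i,x_k)\ge\frac{r^\star}{2}\|v_i-v_k\|^2,\qquad r^\star=\frac1{\kappa-1}.\tag{2}$$

Algorithm 1 estimates $r^\star$ by a running minimum $\bar r$ of ratios suggested by (2). It keeps weights $w_i\ge0$ on past queries with total $A$, a point $z$, and a scalar reserve $S$. The number $\nu>0$ is a small absolute constant. Primes denote values for the next iteration, and a ratio with zero denominator is $+\infty$.

**Algorithm 1** ITEM with an online smoothness estimate.

**Input:** $x_0$, $\varepsilon$. **Output:** $z$.

1. Query $x_0$ and set $g=\nabla f(x_0)$. If $g=0$, return $x_0$. Let $s$ be the first of $\frac12,\frac14,\dots$ with $f(x_0-sg)\le f(x_0)-\frac s2\|g\|^2$, and set $x_1=x_0-sg$.
2. Put all the weight on $x_1$:
$$A=w_1=\frac{s\|g\|^2}{4(\|g\|^2+\|\nabla f(x_1)\|^2)},\quad z=x_0-\frac{A(1+s)}{2(1+A)}g,\quad S=\frac{As}{4}\|g\|^2,\quad \bar r=\nu^2.$$
3. For $k=2,3,\dots$, while $1+A<\varepsilon^{-2}$:
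   - Set $r=\min\{\bar r,\nu^2A\}$, $A^+=\mathcal A_{r/(1+r)}(A)$, $\alpha=A^+-A$ and $P=r\sum_iw_i(z-v_i)$.
   - Query $x_k=(\sum_iw_ix_i+\alpha z-P)/A^+$. Set $p=z-v_k$ and $E=\sum_iw_iD(x_i,x_k)$.
   - Set $\bar r'=\min\{\bar r,\ 2E/\sum_iw_i\|v_i-v_k\|^2\}$.
   - If $\bar r'<(1-\nu)\bar r$, set $\pi=0$. Otherwise set $\pi=1$ if $rA\|p\|^2\le S$, and $\pi=\frac14$ if not.
   - Set $w_i'=(1-\pi)w_i$ for $i<k$, $w_k'=\pi A^+$, $A'=A+\pi\alpha$, and
$$z'=z-\frac{\pi(\alpha p+P)}{2(1+A')},\qquad S'=S+\pi\big(E+\langle p,P\rangle\big)-(1+A')\|z'-z\|^2.$$

Only $z$, $\sum_iw_ix_i$, $\sum_iw_iv_i$ and a few scalars need to be kept between iterations.

**Convergence intuition.** Two features keep the overhead additive.

1. **There is no safety factor.** Backtracking can overestimate $L$ by a constant factor, which slows every later step. Here each measured ratio is at least $r^\star$, so the measurements never overestimate $L$.
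2. **A reserve pays for corrections.** A small relative correction of $\bar r$ consumes a comparable fraction of the reserve, and a step with $\pi=\frac14$ replenishes it by a constant factor. Since the reserve is bounded, such steps are rare.

## 4 Complexity guarantees

This section states the two theorems and sketches their proofs. The appendices contain the complete arguments.

### 4.1 Unknown smoothness

**Theorem 4.1.** *There are absolute constants $\nu>0$ and $C$ such that, for every $f\in\mathcal F(L,m)$ and $\varepsilon\in(0,1/2]$, Algorithm 1 applied to $f/m$ returns an $\varepsilon$-accurate point after at most*

$$N^\star(\kappa,\varepsilon)+C\log(\kappa/\varepsilon)$$

*queries.*

*Proof sketch.* The algorithm maintains $(1+A)\|z-x^\star\|^2+S\le\|x_0-x^\star\|^2$ with $S>0$. A step with $\pi=1$ and $r\ge r^\star$ increases $A$ at least as much as a step of ITEM, so there are at most $N^\star$ of them. Every other step changes $\bar r$, $A$ or the reserve by a constant factor. □

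### 4.2 Unknown strong convexity

**Theorem 4.2.** *For every $\Lambda>1$ there are $c>0$ and $\kappa_0$ with the following property. Let $m_+=\Lambda m_-$, $\kappa_\pm=L/m_\pm\ge\kappa_0$ and $\varepsilon\in(0,1/2]$. Put*

$$n_\pm=N^\star(\kappa_\pm,\varepsilon)+\lceil c\sqrt{\kappa_\pm}\,\rceil,$$

*and let $d\ge3\max\{n_+,n_-,\sqrt{\kappa_+}\}+2$. Consider any deterministic method on $\mathbb R^d$, which may depend on $L$, $m_+$, $m_-$ and $\varepsilon$. Then there are a sign $p\in\{+,-\}$ and a function $f\in\mathcal F(L,m_p)$ for which none of $\hat x_0,\dots,\hat x_{n_p}$ is $\varepsilon$-accurate.*

*The conclusion also holds if the method is told $p$ once it has made $\sqrt{\kappa_+}$ queries.*

**On sharpness.** Nesterov's method for convex functions does not use $m$ and guarantees $f(\hat x_n)-f(x^\star)=O(L\|x_0-x^\star\|^2/n^2)$. By strong convexity, it is $\varepsilon$-accurate after $O(\sqrt\kappa/\varepsilon)$ queries. For fixed $\varepsilon$, the order $\sqrt\kappa$ in Theorem 4.2 is therefore tight, and it is a constant fraction of $N^\star$.

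**On quadratics.** On a quadratic, $n$ gradient queries can generate the $n$-th Krylov subspace without any parameters. The Chebyshev iterate can then be formed after $L$ and $m$ are disclosed. The last sentence of Theorem 4.2 shows that general strongly convex functions admit no such universally optimal deterministic choice of queries.

*Proof sketch.* The oracle maintains a candidate minimizer for each of $m_+$ and $m_-$. Each candidate has a clock, which measures how many steps ITEM would need to make the same progress. Each candidate also determines a displacement between consecutive queries that would keep its clock running at full speed.

The two displacements differ. The oracle tilts its answers so that any departure from a weighted average of them slows the sum of the clocks. If the method follows this average, the effects of first order in $m_+-m_-$ cancel, but the second-order effect is a strict loss. One clock thus falls behind by $\Omega(\sqrt\kappa)$ queries. The oracle then commits to the corresponding value of $m$ and preserves the delay at all later times. □

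## 5 Conclusion

At the level of exact complexity, the two curvature parameters are not symmetric. Theorems 4.1 and 4.2 separate their costs whenever $\log(1/\varepsilon)=o(\sqrt\kappa)$, and the separation is exponential at fixed accuracy. In particular, no deterministic estimator of $m$ can preserve the exact guarantee of ITEM, even asymptotically in $\kappa$.

The results have limitations. The constant $c$ comes from a perturbation argument and is very small, so Theorem 4.2 does not predict a large loss in practice. Sharpness is shown here only at fixed accuracy. Algorithm 1 uses function values, and its constants have not been tuned. Finally, our oracle adapts to the queries in an essential way, so the proof does not cover randomized methods.

## References

Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. In *ICML*, 2016.

E. Benedetti, C. Castera, J.-F. Aujol, S. Rebegoldi, and L. Zanni. Single-loop adaptive algorithm for convex and strongly convex optimization with anytime guarantees. arXiv:2612.34960, 2026.

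Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. In *NeurIPS*, 2022.

Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. In *COLT*, 2024.

J. V. Cavalcanti, L. Lessard, and A. C. Wilson. Adaptive acceleration without strong convexity priors or restarts. arXiv:2506.13033, 2025.

A. d'Aspremont, D. Scieur, and A. Taylor. Acceleration methods. *Foundations and Trends in Optimization*, 5(1–2), 2021.

Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 68, 2022.

B. Grimmer, K. Shu, and A. L. Wang. Beyond minimax optimality: A subgame perfect gradient method. Preprint, 2024.

I. Kuruzov, A. Vyguzov, I. Dorofeev, and A. Gasnikov. Universal restart-free proximal acceleration with upper and lower curvature adaptation. arXiv:2611.41731, 2026.

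G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140, 2013.

Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

C. Park and E. K. Ryu. Optimal first-order algorithms as a function of inequalities. *Journal of Machine Learning Research*, 25, 2024.

W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *Journal of Machine Learning Research*, 17, 2016.

A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Mathematical Programming*, 199, 2023.

B. Van Scoy, R. A. Freeman, and K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Systems Letters*, 2(1), 2018.

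## A Unknown smoothness

We use the notation of Section 3. All implied constants in this appendix are absolute. Let

$$U(x)=D(x,x^\star)=f(x)-f(x^\star)-\tfrac12\|x-x^\star\|^2\ge0.$$

**Lemma A.1.** *At every iteration,*

$$\sum_iw_iU(x_i)+(1+A)\|z-x^\star\|^2+S\le\|x_0-x^\star\|^2.\tag{3}$$

*Proof.* Let $\zeta_0=x_0-x^\star$. Strong convexity and the test in step 1 give

$$U(x_1)\le(1+s)\langle g,\zeta_0\rangle-\|\zeta_0\|^2-\tfrac s2\|g\|^2.$$

The initial $z$ satisfies

$$(1+A)\|z-x^\star\|^2\le(1+A)\|\zeta_0\|^2-A(1+s)\langle g,\zeta_0\rangle+A^2\|g\|^2.$$

Since $A\le s/4$, these two bounds imply (3) initially.

For a later step, put $\zeta=z-x^\star$, so that $\nabla U(x_k)=p-\zeta$. The convex function $U$ has Bregman divergence $D$ and vanishes at $x^\star$. Hence

$$AU(x_k)=\sum_iw_iU(x_i)-E+\Big\langle p-\zeta,\sum_iw_i(x_k-x_i)\Big\rangle,\qquad U(x_k)\le\langle p-\zeta,x_k-x^\star\rangle.$$

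The choice of $x_k$ gives $\sum_iw_i(x_k-x_i)+\alpha(x_k-x^\star)=\alpha\zeta-P$. Therefore

$$A^+U(x_k)-\sum_iw_iU(x_i)\le-E-\langle p,P\rangle+\langle\alpha p+P,\zeta\rangle-\alpha\|\zeta\|^2.$$

Multiply by $\pi$ and add the identity

$$(1+A')\|z'-x^\star\|^2=(1+A+\pi\alpha)\|\zeta\|^2-\pi\langle\alpha p+P,\zeta\rangle+(1+A')\|z'-z\|^2.$$

By the definition of $S'$, the left side of (3) does not increase. □

To control the reserve, define

$$a=r\sum_iw_i\|z-v_i\|^2,\quad b=rA\|p\|^2,\quad\Sigma=S+\frac a2,\quad\theta=\frac{\alpha}{A^+},\quad\beta=1-\frac{\bar r'}{\bar r}.$$

**Lemma A.2.** *If $\nu$ is small enough, then $a\le\frac32\Sigma$ and $S\ge\Sigma/4>0$ at every iteration. Moreover,*

$$\Sigma'\ge\begin{cases}\Sigma/4,&\pi=0,\\ \frac{25}{24}\Sigma,&\pi=\frac14,\\ (1-O(\theta+\beta))\Sigma,&\pi=1.\end{cases}$$

*Proof.* The inequalities $a\le\frac32\Sigma$, $a\le6S$ and $S\ge\Sigma/4$ are equivalent. Initially $\|z-v_1\|\le\|g\|+\|\nabla f(x_1)\|$, so $a\le2\nu^2S$. If $\pi=0$, then $S'=S$ and $a'\le a$, which proves the claims for that step.

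Suppose $\pi>0$, so that $\beta\le\nu$. With $q=r/(1+r)$, equation (1) gives

$$\theta=2\sqrt{q+q/A^+}-q,\qquad \sqrt{q+q/A^+}\le\theta\le3\nu.\tag{4}$$

Thus $r=O(\theta^2)$ and $\alpha^2/(4(1+A'))=rA(1+O(\theta))$. Since $\|P\|^2\le rAa$, we get

$$(1+A')\|z'-z\|^2=\pi^2b+O(\theta)(a+b).$$

The definition of $\bar r'$ gives

$$E\ge(1-\beta)\frac r2\sum_iw_i\|v_i-v_k\|^2=(1-\beta)\Big(\frac{a+b}2-\langle p,P\rangle\Big),$$

where $|\langle p,P\rangle|\le\sqrt{ab}$. We also have $1-\beta\le r'/r\le A'/A$ and $rA'\|z'-z\|^2=O(\theta^2)(a+b)$. Consequently,

$$a'=(1-\pi)a+\pi b+O(\theta+\beta)(a+b),$$

$$\Sigma'\ge\Sigma+\pi(1-\pi)b-O(\theta+\beta)(a+b).$$

If $\pi=1$, then $b\le S\le\Sigma$. The bound on $\Sigma'$ follows, and $a'\le(1+O(\nu))\Sigma\le\frac32\Sigma'$.

If $\pi=\frac14$, then $b>S\ge\Sigma/4$ and $a\le6b$. Hence $\Sigma'\ge\Sigma+(\frac3{16}-O(\nu))b\ge\frac{25}{24}\Sigma$. Also $a'\le a+(\frac14+O(\nu))b\le\frac32\Sigma'$, because $\frac14<\frac32\cdot\frac3{16}$. □

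*Proof of Theorem 4.1.* By (3) and $S>0$, the output is $\varepsilon$-accurate. It remains to count the queries. Write $\ell=\log(\kappa/\varepsilon)$.

Step 1 ends with $s\ge1/(2\kappa)$, after $O(\ell)$ queries. Since $\|\nabla f(x_1)\|\le(1+\kappa)\|g\|$ and $\|g\|\ge\|x_0-x^\star\|$, initially $A=\Omega(\kappa^{-3})$ and $\Sigma=\Omega(\kappa^{-4})\|x_0-x^\star\|^2$.

By (2), $\bar r\ge\min\{\nu^2,r^\star\}$. Hence $\sum\beta\le\log\kappa$, and $O(\ell)$ steps have $\pi=0$.

Each step with $\pi>0$ multiplies $A$ by at least $1+\theta/4$, and $A\le2\varepsilon^{-2}$ throughout. Hence $\sum\theta=O(\ell)$ over these steps. Since $\Sigma\le4\|x_0-x^\star\|^2$ by (3), Lemma A.2 shows that $O(\ell)$ steps have $\pi=\frac14$.

If $\pi=1$ and $r<r^\star$, then $r\in\{\nu^2,\nu^2A\}$, so $\theta=\Omega(\nu)$ by (4). There are $O(\ell)$ such steps.

Every remaining step has $A'\ge\mathcal A_{1/\kappa}(A)$. As $A$ never decreases, there are at most $N^\star(\kappa,\varepsilon)$ of them. □

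## B Unknown strong convexity

Apart from the objects of Section 2, the notation in this appendix is independent of the above. We take $x_0=0$.

### B.1 Transcripts and the second phase

Let $h$ be proper, closed and $\mu$-strongly convex, where $\mu=mL/(L-m)$. Its Moreau envelope

$$f(x)=\min_y\Big\{h(y)+\frac L2\|x-y\|^2\Big\}$$

belongs to $\mathcal F(L,m)$ and has the same minimizer as $h$. The answer to a query $x_i$ is determined by the proximal point $y_i$ attaining this minimum and by $h_i=h(y_i)$. In particular, $\nabla f(x_i)=g_i:=L(x_i-y_i)\in\partial h(y_i)$.

We call the list of triples $(y_i,g_i,h_i)$ a *transcript*, and put

$$\ell_i^\sigma(y)=h_i+\langle g_i,y-y_i\rangle+\frac\sigma2\|y-y_i\|^2.$$

A transcript is *$\sigma$-consistent* if $\ell_i^\sigma(y_j)\le h_j$ for all $i,j$. This property persists when $\sigma$ decreases.

**Lemma B.1.** *Let $\Phi$ be a finite family of $\sigma$-strongly convex quadratics that contains every $\ell_i^\sigma$ and satisfies $\phi(y_j)\le h_j$ for all $\phi\in\Phi$ and all $j$. Let $h=\max\Phi$, optionally plus the indicator of a closed ball containing all $y_j$. Then $h$ reproduces the transcript. Answering a further query according to $h$ gives a $\sigma$-consistent transcript.*

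*Proof.* We have $h(y_j)=h_j$ and $h\ge\ell_j^\sigma$, so $g_j\in\partial h(y_j)$. The second claim holds because $h$ is $\sigma$-strongly convex. □

At each query the oracle picks a *fresh* unit vector $e$, orthogonal to all queries so far, including the current one, and to all earlier fresh vectors. Every vector that it constructs lies in the span of the queries and fresh vectors. We write $y^e=\langle y,e\rangle$.

**Lemma B.2.** *Suppose that a $\mu$-consistent transcript, a vector $z$ in this span, and positive numbers $G$ and $Z\ge\|z\|^2$ satisfy, for all $i$,*

$$\ell_i^\mu(z)\le\frac\mu2\|z\|^2,\qquad h_i\ge C(y_i),\quad\text{where }C(y)=G+\frac\mu2\|z\|^2+\frac\mu2\|y-z\|^2.\tag{5}$$

*Put $A=\mu Z/G$ and $q=m/L=\mu/(L+\mu)$.*

1. *Any query can be answered so that the hypotheses hold again, with $A'=\mathcal A_q(A)$.*
2. *Some $f\in\mathcal F(L,m)$ reproduces the transcript and satisfies $\|\hat x-x^\star\|\ge(1+A)^{-1/2}\|x^\star\|>0$ for every point $\hat x$ reported so far.*

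*Proof.* (1) Set $A'=\mathcal A_q(A)$. Define $\Gamma,\Xi>0$ by

$$\Gamma\Xi=G,\qquad\Gamma/\Xi=\sqrt{(L+\mu)(\mu+\mu/A')}\ge\mu.$$

Answer according to the maximum of the $\ell_i^\mu$ and $C(y)-\Gamma y^e$, as Lemma B.1 allows. The new proximal point $\hat y$ has $0\le\hat y^e\le\Gamma/(L+\mu)$. Put

$$z'=z+\Xi e,\qquad Z'=Z+\Xi^2,\qquad G'=(1+q)G-\mu\Xi^2-\frac{\Gamma^2}{L+\mu}.$$

By (1),

$$G'-\frac{\mu Z'}{A'}=G\Big(1+q-2\sqrt{q+q/A'}-\frac A{A'}\Big)=0.$$

Thus $G'>0$ and $A'=\mu Z'/G'$.

Every quadratic in the maximum is at most $\frac\mu2\|z'\|^2$ at $z'$. The new $\ell^\mu$ is a convex combination of these quadratics, so the first condition in (5) persists. For the second, note that

$$C'(y)-C(y)=-\frac{\Gamma(\Gamma-\mu\Xi)}{L+\mu}-\mu\Xi y^e.$$

This is nonpositive at the old points and at most $-\Gamma\hat y^e$ at $\hat y$.

(2) Choose a unit vector $e$ orthogonal to the span and to all reported points, and put $x^\star=z+\sqrt{G/\mu}\,e$. Let $h$ be the maximum of the $\ell_i^\mu$ and

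$$\phi_\star(y)=\frac\mu2\|x^\star\|^2+\frac\mu2\|y-x^\star\|^2.$$

Since $\phi_\star(y_i)=C(y_i)$, Lemma B.1 applies. Since $\ell_i^\mu(x^\star)\le\phi_\star(x^\star)$, the point $x^\star$ minimizes $h$. Finally, $\|\hat x-x^\star\|^2\ge G/\mu$ and $\|x^\star\|^2\le(1+A)G/\mu$. □

**Lemma B.3.** *The sequence of Section 2 satisfies $A_n\ge\sinh^2(n\sqrt q)$, where $q=1/\kappa$.*

*Proof.* Write $A_n=\sinh^2\vartheta_n$ with $\vartheta_n\ge0$. Equation (1) reads

$$\sinh^2\vartheta_n+q=(\sinh\vartheta_{n+1}-\sqrt q\cosh\vartheta_{n+1})^2.$$

As $A_{n+1}>q/(1-q)$, we have $\vartheta_{n+1}\ge\tanh\vartheta_{n+1}>\sqrt q$. Convexity of $\sinh$ on $[0,\infty)$ then gives

$$\sinh\vartheta_n\le\sinh\vartheta_{n+1}-\sqrt q\cosh\vartheta_{n+1}\le\sinh(\vartheta_{n+1}-\sqrt q).$$

Hence $\vartheta_{n+1}\ge\vartheta_n+\sqrt q$. □

### B.2 The oracle in the first phase

**Scaling.** Put $\mu_p=m_pL/(L-m_p)$ for $p=\pm$. Multiply the objectives by a constant so that $\mu_+-\mu_-=\eta$, where $\eta$ is a small number depending only on $\Lambda$. Since $\mu_+\ge\Lambda\mu_-$, both $\mu_p$ are $O(\eta)$. Set $\delta=L^{-1/2}$. From $L=\mu_+(\kappa_+-1)$ we get

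$$\sqrt{\eta(\kappa_+-1)}\le1/\delta\le\sqrt{\kappa_+}.\tag{6}$$

We first fix $\eta$ and then take $\kappa_0$ large, which makes $\delta$ as small as needed in terms of $\eta$. Constants in $O(\cdot)$ depend only on $\Lambda$. Those in $O_\eta(\cdot)$ may also depend on $\eta$.

**State.** After $k$ queries the *time* is $t=t_0+k\delta$, where $t_0=\eta^2/4000$. The first phase continues while $t+\delta\le1$. Define

$$\sigma_t=\mu_++\eta(1-t),\qquad\bar\sigma=\mu_++\eta,\qquad K_t=\sqrt\eta\,t^{-3/2}.$$

The oracle holds a number $F$ and vectors $a,z_+,z_-$. Initially $F=1/t_0$ and $a=z_\pm=0$. It maintains three invariants.

- **(I1)** The transcript is $\sigma_t$-consistent, and $\|y_i\|\le2$ for all $i$.
- **(I2)** $h_i\ge F+K_t\|y_i-a\|+\frac{\bar\sigma}2\|y_i\|^2$ for all $i$.
- **(I3)** $\ell_i^{\mu_p}(z_p)\le\frac{\mu_p}2\|z_p\|^2$ for all $i$ and both $p$.

Thus a cone with apex $a$ lies below the data, and each $z_p$ is the revealed part of a candidate minimizer. Define

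$$Z_p=t_0+\|z_p\|^2,\qquad X_p=\|z_p-a\|^2,\qquad G_p=F+\frac{\bar\sigma}2\|a\|^2-\frac{\mu_p}2\big(\|z_p\|^2+X_p\big),$$

$$\omega_p=\sqrt{\mu_p+G_p/Z_p},\qquad u_p=2\omega_p(z_p-a),\qquad w_p=\frac1{2G_p\omega_p}.$$

Let $W=w_++w_-$ and $\bar u=(w_+u_++w_-u_-)/W$.

**The answer to a query.** Given a query $x$, choose a fresh $e$. We first construct a function $h$ from a *trial point* $\hat y$ in the current span with $\|\hat y\|\le2$.

Let $\tilde v=(\hat y-\hat y^ee-a)/\delta$. Let $v$ be the point of the segment $[0,\tilde v]$ farthest from $0$ that satisfies

$$\|v-\bar u\|\le\|\bar u\|+t^{-1/2}.\tag{7}$$

Call the trial point *far* if $v\ne\tilde v$. With $\chi=\sqrt t\,(\|v-\bar u\|-\|\bar u\|)_+\in[0,1]$, define the slope

$$o=K_t\Big(\chi\frac v{\|v\|}+(1-\chi)\frac{v-\bar u}{\max\{\|v-\bar u\|,\delta\}}\Big).$$

The first term is read as zero when $v=0$. It is continuous there because $\chi\le\sqrt t\|v\|$. We have $\|o\|\le K_t$, and $o=K_tv/\|v\|$ for far points. Next set

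$$s_p=o+\bar\sigma a+\mu_p(z_p-a),$$

$$H_p=G_p+\langle s_p,z_p-a\rangle=F+\langle o,z_p-a\rangle+\frac{\bar\sigma-\mu_p}2\big(\|z_p\|^2-X_p\big),\tag{8}$$

$$B_p=\omega_pH_p,\qquad\gamma=\sqrt{(B_++B_-)/2},\qquad d_i=\|\hat y-y_i\|.$$

Lemma B.4 below shows that $G_p$ and $H_p$ are positive. Let $h$ be the indicator of $\{\|y\|\le2\}$ plus the maximum of the following quadratics:

$$\phi_0(y)=F+\langle o,y-a\rangle+\frac{\bar\sigma}2\|y\|^2-\frac{\gamma}{\sqrt\delta}\,y^e,$$

$$\phi_i(y)=\ell_i^{\sigma_t}(y)-\frac{10\bar\sigma d_i}{\sqrt\delta}\,y^e\quad\text{and}\quad\ell_i^{\sigma_{t+\delta}}(y)\qquad(1\le i\le k).$$

The tilted copies $\phi_i$ prevent the method from ruling out a candidate by probing an old piece of the function at a new location.

The proximal point of $x$ under $h$ lies in the same span and ball as $\hat y$, and depends continuously on $\hat y$. By Brouwer's theorem, some trial point equals this proximal point. The oracle fixes such a $\hat y$ and answers according to the corresponding $h$.

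The optimality condition writes $L(x-\hat y)$ as a convex combination of gradients of active quadratics, plus a normal vector of the ball. Let $\lambda_0$, $\lambda_i$ and $\lambda_i'$ be the weights of $\phi_0$, $\phi_i$ and $\ell_i^{\sigma_{t+\delta}}$. Put $\rho=1-\lambda_0$ and $T=\sum_{i\ge1}\lambda_id_i\le4\rho$. The $e$-component of the condition gives

$$0\le\hat y^e\le\delta^{3/2}(\lambda_0\gamma+10\bar\sigma T).\tag{9}$$

**The update.** With $\iota=\eta^{3/4}(\rho+\mathbf 1_{\rm far})+\sqrt\delta$ and $\xi_p=(1+\iota)H_p/\gamma$, set

$$a'=a+\delta v,\qquad z_p'=z_p+\sqrt\delta\,\xi_pe,$$

$$F'=F+\delta\big(\langle o,v\rangle-(1-\sqrt\eta\rho)\gamma^2\big)-K_t\hat y^e.$$

### B.3 Size estimates and invariants

We write $\Delta$ for the difference between the two signs, as in $\Delta z=z_+-z_-$. A dot denotes a difference quotient, as in $\dot G_p=(G_p'-G_p)/\delta$.

**Lemma B.4.** *Throughout the first phase, the construction is well defined and*

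$$|tG_p-1|\le\eta^{1/4},\qquad|Z_p/t-1|\le\eta^{1/4},\qquad X_p\le9t.\tag{10}$$

*The quantities $t\omega_p$, $tH_p$, $t\gamma$, $\xi_p$ and $2w_p/t^2$ all equal $1+O(\eta^{1/4})$. Furthermore,*

$$\bar u=\frac2t(z_p-a)+O(\eta^{1/4}t^{-1/2}),\qquad\|\bar u\|\le7t^{-1/2},\qquad\|v\|\le15t^{-1/2},\tag{11}$$

$$\Delta G,\ \Delta H,\ \Delta\omega=O(\eta t),\qquad\|\Delta z\|=O(\eta t^{5/2}),\qquad\Delta Z=O(\eta t^3).\tag{12}$$

*Proof.* The bounds (10) hold initially. Assume them up to time $t$.

*Consequences of (10).* We have $\|z_p\|,\|a\|=O(\sqrt t)$. For every trial point, $\|s_p\|=O(\sqrt\eta\,t^{-3/2})$, so $H_p=G_p(1+O(\sqrt\eta))>0$. The five scalar estimates follow. They imply $\|\Delta z\|^2=\delta\sum(\Delta\xi)^2=O(\sqrt\eta\,t)$, where the sum runs over earlier steps. Together with (7), this gives (11).

*Differences.* The definition of $G_p$ and (8) give

$$\begin{aligned}\Delta G&=-\frac\eta2\big(\|z_+\|^2+X_+\big)+O(\eta\sqrt t\,\|\Delta z\|),\\ \Delta H&=-\frac\eta2\big(\|z_+\|^2-X_+\big)+\langle o+(\bar\sigma-\mu_-)a,\Delta z\rangle.\end{aligned}\tag{13}$$

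Since $\Delta\xi=(1+\iota)\Delta H/\gamma$, there is a constant $C$ with

$$|\Delta\xi|\le C\big(\eta t^2+\sqrt\eta\,t^{-1/2}\|\Delta z\|\big).$$

For small $\eta$, induction over the steps yields $|\Delta\xi|\le2C\eta t^2$ and $\|\Delta z\|\le2C\eta t^{5/2}$. The other bounds in (12) follow from (13) and the definitions of $Z_p$ and $\omega_p$.

*The next time step.* The update and (9) give

$$\dot Z_p=\xi_p^2,\qquad\dot G_p=\langle s_p,v\rangle-(1-\sqrt\eta\rho)\gamma^2-\mu_p\xi_p^2+O_\eta(\sqrt\delta).\tag{14}$$

The numbers $G_p$ and $Z_p$ lie in a compact subset of $(0,\infty)$ that depends only on $\eta$, and they change by $O_\eta(\delta)$ per step. The chain rule therefore applies to smooth functions of them, with error $O_\eta(\delta)$.

Let $\vartheta_p=\sqrt{Z_p/G_p}$. By (12), up to factors $1+O(\sqrt\eta)$, we have $\gamma^2=G_p/\vartheta_p$, $\dot Z_p=Z_p/\vartheta_p$ and $\dot G_p=-G_p/\vartheta_p$. Hence $\dot\vartheta_p=1+O(\sqrt\eta)$, and the difference quotient of $\log(G_pZ_p)$ is $O(\sqrt\eta/t)$. Initially $\vartheta_p=t_0$ and $G_pZ_p=1$. Summing shows that the first two quantities in (10) are $O(\sqrt\eta\log(1/\eta))\le\eta^{1/4}$ at the next time.

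Finally, by (11),

$$\dot X_p=\xi_p^2-2\langle z_p-a,v\rangle+\delta\|v\|^2=1-t\langle\bar u,v\rangle+O(\eta^{1/4}).\tag{15}$$

Condition (7) gives $\langle\bar u,v\rangle\ge-\|\bar u\|t^{-1/2}\ge-7/t$. Thus $\dot X_p\le9$, which completes the induction. □

**Lemma B.5.** *Invariants (I1)–(I3) hold throughout the first phase.*

*Proof.* They are vacuous initially. Suppose that they hold at time $t$.

*(I1).* All old points are orthogonal to $e$. Hence $\phi_0(y_j)\le h_j$ by (I2), and $\phi_i(y_j)\le h_j$ by (I1). Apply Lemma B.1 with modulus $\sigma_{t+\delta}$.

*(I2).* At the old points it suffices that $F'+\delta K_t\|v\|\le F$. This holds because $K_t\|v\|=O(\sqrt\eta)\gamma^2$.

For the new point, (9) gives

$$\gamma\delta^{-1/2}\hat y^e\le\delta\gamma\big((1-\rho)\gamma+40\bar\sigma\rho\big)\le\delta(1-\sqrt\eta\rho)\gamma^2.$$

Whether or not the point is far, $\langle o,\tilde v-v\rangle=K_t\|\tilde v-v\|$. Since $h(\hat y)\ge\phi_0(\hat y)$,

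$$h(\hat y)-\frac{\bar\sigma}2\|\hat y\|^2\ge F'+K_t\big(\delta\|\tilde v-v\|+\hat y^e\big)\ge F'+K_{t+\delta}\|\hat y-a'\|.$$

*(I3).* Fix $p$. The old inequalities persist because $z_p'-z_p$ is orthogonal to $z_p$ and to the old data. For a quadratic $\phi$ with Hessian $\sigma_\phi I$, define its *excess* as

$$\phi(z_p')-\frac{\sigma_\phi-\mu_p}2\|z_p'-\hat y\|^2-\frac{\mu_p}2\|z_p'\|^2.$$

Since $\|z_p'\|\le2$, the normal vector has a nonpositive inner product with $z_p'-\hat y$. The new inequality in (I3) therefore holds if the weighted sum of the excesses is nonpositive.

We have $\|z_p'-y_i\|^2-\|z_p'-\hat y\|^2\le8d_i$. By the old inequalities, $\ell_i^{\sigma_{t+\delta}}$ has excess at most $4\bar\sigma d_i$. Since $\xi_p\ge0.9$, the excess of $\phi_i$ is at most $-5\bar\sigma d_i$.

If $\lambda_i'>0$, then $\ell_i^{\sigma_{t+\delta}}(\hat y)\ge\phi_i(\hat y)$, that is,

$$\tfrac12\eta\delta d_i^2\le10\bar\sigma d_i\delta^{-1/2}\hat y^e.$$

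By (9), this forces $d_i=O(\lambda_0\gamma+\eta T)$. The total weighted excess of all quadratics other than $\phi_0$ is thus at most

$$-5\bar\sigma T+4\bar\sigma\rho\cdot O(\lambda_0\gamma+\eta T)\le\lambda_0\,O(\eta\rho\gamma).$$

By (8), the excess of $\phi_0$ equals

$$-\iota H_p+\frac{\bar\sigma-\mu_p}2\big(X_p+\delta\xi_p^2-\|z_p'-\hat y\|^2\big)\le-\iota H_p+O(\eta)\mathbf 1_{\rm far}+O_\eta(\delta).$$

Here we used that $\hat y-a=O_\eta(\delta)$ when the point is not far. Since $H_p\ge\gamma/2\ge1/4$, the choice of $\iota$ makes the total nonpositive. □

### B.4 One clock falls behind

Define the *clock* $\tau_p>0$ by

$$\sinh^2(\sqrt{\mu_p}\,\tau_p)=\mu_pZ_p/G_p.$$

Initially $\tau_p\le t_0$. Let $J=\sqrt t\,\|v-\bar u\|$ measure the method's departure from the average displacement.

**Lemma B.6.** *At every step of the first phase,*

$$\dot\tau_++\dot\tau_-\le2+Q-\frac{\sqrt\eta}{20}J+O_\eta(\sqrt\delta),$$

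*where*

$$Q=\frac{W(\Delta B)^2}{4\gamma^2}+\frac{w_+w_-}{W}\langle\Delta s,\Delta u\rangle=O(\eta^2).$$

*Proof.* The derivative of $\tau_p$ with respect to $G_p/Z_p$ is $-Z_pw_p$. By (14),

$$\dot\tau_p=w_p\big((1-\sqrt\eta\rho)\gamma^2+\omega_p^2\xi_p^2-\langle s_p,v\rangle\big)+O_\eta(\sqrt\delta).$$

Now use $\omega_p\xi_p=(1+\iota)B_p/\gamma$ and the identities

$$\gamma^2+\frac{B_p^2}{\gamma^2}=2B_p+\frac{(\Delta B)^2}{4\gamma^2},\qquad2B_p=\frac1{w_p}+\langle s_p,u_p\rangle.$$

They give

$$\dot\tau_p=1+w_p\Big(\frac{(\Delta B)^2}{4\gamma^2}-\langle s_p,v-u_p\rangle-\sqrt\eta\rho\gamma^2\Big)+O(\iota)+O_\eta(\sqrt\delta).\tag{16}$$

By the definition of $\bar u$,

$$\sum_pw_p\langle s_p,v-u_p\rangle=\Big\langle\sum_pw_ps_p,\ v-\bar u\Big\rangle-\frac{w_+w_-}W\langle\Delta s,\Delta u\rangle.$$

The first term on the right is $W\langle o,v-\bar u\rangle+O(\eta J)$.

If $\chi>0$, then $\|v-\bar u\|>\|\bar u\|$, so $\langle v,\bar u\rangle\le\|v\|^2/2$. Since $\|v-\bar u\|\le8t^{-1/2}$ by (7) and (11),

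$$\Big\langle\frac v{\|v\|},v-\bar u\Big\rangle\ge\frac{\|v\|}2\ge\frac{\chi}{2\sqrt t}\ge\frac\chi{16}\|v-\bar u\|.$$

As $\chi^2/16+1-\chi\ge1/16$ on $[0,1]$, in all cases

$$\langle o,v-\bar u\rangle\ge K_t\big(\|v-\bar u\|/16-\delta\big).$$

Sum (16) over $p$. A far point has $J\ge1$, so $\iota\le\eta^{3/4}(\rho+J)+\sqrt\delta$. The terms $O(\eta J)$ and $O(\eta^{3/4}(\rho+J))$ are absorbed by the negative terms of order $\sqrt\eta\,J$ and $\sqrt\eta\,\rho$. This proves the inequality.

Finally, (12) gives $\Delta B=O(\eta)$, $\|\Delta s\|=O(\eta\sqrt t)$ and $\|\Delta u\|=O(\eta t^{3/2})$. Hence $Q=O(\eta^2)$. □

It remains to determine the sign of $Q$ when the method stays close to $\bar u$. Sums below run over the first phase.

**Lemma B.7.** *If $\delta\sum J\le\eta$, then*

$$\delta\sum Q=-\Big(\frac1{900}+o(1)\Big)\eta^2.$$

*Here $o(1)$ tends to zero with $\eta$, uniformly over methods and over $\delta$ small enough in terms of $\eta$.*

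*Proof.* By (11) and (15),

$$\dot X_+=1-\frac4tX_++O(\eta^{1/4}+J).$$

Multiplying by $t^4$ and summing gives $X_+=t/5+o(1)$, uniformly in $t$. Also $\|z_+\|^2=t+o(1)$. Equations (12) and (13) now yield

$$\frac{\Delta G}\eta=-\frac35t+o(1),\qquad\frac{\Delta H}\eta=-\frac25t+o(1),\qquad\frac{\Delta\xi}\eta=-\frac25t^2+o(1).$$

Summing $\Delta\dot Z=(\xi_++\xi_-)\Delta\xi$ gives $\Delta Z/\eta=-\frac4{15}t^3+o(1)$.

Let $Y=\langle z_+-a,\Delta z\rangle/\eta$. By the update, (11) and (12),

$$\dot Y=\frac{\xi_+\Delta\xi-\langle v,\Delta z\rangle}\eta=-\frac25t^2-\frac2tY+o(1)+O(J).$$

Multiplying by $t^2$ and summing gives $Y=-\frac2{25}t^3+o(1)$.

Fix $t_1>0$. The following limits hold as $\eta\to0$, uniformly for $t\ge t_1$. From $\omega_p^2=\mu_p+G_p/Z_p$,

$$\frac{\Delta(\omega^2)}\eta\to1-\frac35+\frac4{15}=\frac23,\qquad\frac{\Delta\omega}\eta\to\frac t3,\qquad\frac{\Delta B}\eta\to\frac13-\frac25=-\frac1{15}.$$

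Since $\Delta s=\eta(z_+-a)+\mu_-\Delta z$ and $\Delta u=2\Delta\omega\,(z_+-a)+2\omega_-\Delta z$,

$$\frac{\langle\Delta s,\Delta u\rangle}{\eta^2}\to\frac{2t}3\cdot\frac t5-\frac2t\cdot\frac{2t^3}{25}=-\frac{2t^2}{75}.$$

Using $w_p\to t^2/2$ and $\gamma\to1/t$, we conclude that

$$\frac Q{\eta^2}\to\frac{t^4}{900}-\frac{t^4}{150}=-\frac{t^4}{180}.$$

Steps with $t<t_1$ contribute $O(t_1\eta^2)$ to $\delta\sum Q$, by Lemma B.6. Since $t_1$ is arbitrary and $\int_0^1t^4/180\,dt=1/900$, the lemma follows. □

### B.5 Main result

*Proof of Theorem 4.2.* Run the first phase, padding the method with arbitrary queries if it stops early. Let $k$ be the length of this phase and $t=t_0+k\delta$ its final time. By (6), $k\le\sqrt{\kappa_+}$, so the sign need not be disclosed before the phase ends.

Sum the inequality of Lemma B.6. If $\delta\sum J>\eta$, the $J$-terms contribute at most $-\eta^{3/2}/20$, which dominates $\delta\sum Q=O(\eta^2)$. Otherwise Lemma B.7 applies. In both cases, for small $\eta$ and then small $\delta$,

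$$\tau_++\tau_-\le2t-\frac{\eta^2}{1000}=2t-4t_0.$$

Choose $p$ with $\tau_p\le t-2t_0=k\delta-t_0$. From now on, $A_n$ denotes the sequence for $q=1/\kappa_p=\mu_p/(L+\mu_p)$.

We check the hypotheses of Lemma B.2 for $(\mu,z,G,Z)=(\mu_p,z_p,G_p,Z_p)$. Consistency and the first condition in (5) follow from (I1) and (I3). The convex function $F+\frac{\bar\sigma}2\|y\|^2-C(y)$ vanishes at $y=a$, and its gradient there has norm $O(\eta)\le K_t$. It is therefore at least $-K_t\|y-a\|$ everywhere. The second condition in (5) now follows from (I2).

Let $A=\mu_pZ_p/G_p$ and $j=\lceil\tau_p\sqrt{L+\mu_p}\,\rceil$. By Lemma B.3,

$$A=\sinh^2(\sqrt{\mu_p}\,\tau_p)\le A_j,\qquad j\le k-t_0/\delta+2.$$

In view of (6) and $\kappa_p\le\Lambda\kappa_+$, we can choose $c>0$ and $\kappa_0$, depending only on $\Lambda$, so that $k-j\ge\lceil c\sqrt{\kappa_p}\,\rceil+1$.

If $n_p\le k$, apply Lemma B.2(2) at once. Since $1+A=1+O(\eta)<4\le\varepsilon^{-2}$, no reported point is $\varepsilon$-accurate.

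If $n_p>k$, answer the next $n_p-k$ queries by Lemma B.2(1). Monotonicity of $\mathcal A_q$ shows that the final value of $A$ satisfies

$$1+A\le1+A_{j+n_p-k}\le1+A_{N^\star(\kappa_p,\varepsilon)-1}<\varepsilon^{-2}.$$

Lemma B.2(2) again supplies $f\in\mathcal F(L,m_p)$ for which no reported point is $\varepsilon$-accurate.

In either case, $f$ reproduces every answer, so the deterministic method makes the same queries and reports when run on $f$. With $n=\max\{k,n_p\}$, the construction involves $n$ queries, $n$ fresh vectors, at most $n+1$ reported points and one final direction. Dimension $3n+2$ therefore suffices. □
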